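# The price of an unknown quantile in high-dimensional tests for marginal linear effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for marginal linear effects in quantile regression estimate one nuisance parameter, the unconditional quantile of the response. We ask what this costs when there are $n$ observations and $p$ predictors, and give exact answers for Gaussian predictors. If their correlation matrix has spectral norm at most $\lambda$ and $p$ is polynomial in $n$, the multiplier bootstrap test based on the largest quantile correlation has limiting worst-case size $\alpha+(1-\alpha)\mathbb P(\chi_1^2>\nu)$, where $\nu=\lim 2\log(p/\lambda^2)/\log n$. The test becomes uniformly valid when $p$ is superpolynomial and $\lambda\le p^{1/2-\epsilon}$, and the exponent $1/2$ is sharp. We also determine the minimax power over all tests. When $n$ times the largest squared quantile correlation is at least $2\log p+A^2\log n$, with $p$ polynomial and the correlations unrestricted, it converges to the power of the best test between a wrapped normal law and its antipode. This limit is below one for every $A$, whereas it would be one if the quantile were known. A tuning-free test that needs no density assumption attains the optimal separation rate.

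**Keywords** High dimension · Minimax power · Multiplier bootstrap · Nuisance parameter · Quantile correlation · Variation diminishing

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) is often chosen because it lets predictors affect the spread and shape of a response as well as its location. A test at one quantile should therefore tolerate effects at other quantiles. Let $Y$ be a scalar response, $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ a vector of predictors, and $\tau\in(0,1)$. The dimension $p$ may grow with the sample size $n$.

Wang et al. (2018) proposed testing whether all $p$ marginal $\tau$th quantile regression slopes vanish. By Li et al. (2015, Lemma 1), for variables with a joint density this is the hypothesis

$$H_0:\ \mathrm{qcor}_\tau(Y,X_k)=0\quad\text{for all }1\le k\le p,\tag{1}$$

where $\mathrm{qcor}_\tau$ is the quantile correlation. We take (1) as the definition of the null. Xu and An (2024) tested it with the largest sample quantile correlation and a multiplier bootstrap. They stated that this test has asymptotic size $\alpha$ under arbitrary dependence among the predictors, and that it is consistent once $n\max_k\mathrm{qcor}_\tau^2(Y,X_k)\ge(2+\epsilon)\log p$. Tests of related hypotheses appear in Zhang et al. (2018) and Tang et al. (2022).

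The statistic of Xu and An contains the sample quantile of $Y$, which their bootstrap holds fixed. For one predictor, Li et al. (2015, Theorem 1) showed that estimating the quantile changes the limiting variance. With many predictors, however, this is one source of noise among $p$ others. Can a single estimated quantile still matter in high dimension? If so, can a different test remove its effect? Our answers are as follows.

- We find the limiting worst-case size of the bootstrap test. For polynomial $p$ it exceeds $\alpha$, even with independent Gaussian predictors. Superpolynomial dimension restores validity, up to an eigenvalue threshold at $p^{1/2}$.
- We find the limiting minimax power. For unrestricted responses, the boundary $2\log p$ is attainable if and only if $\log n=o(\log p)$.
- We prove that, among all pairs of hypotheses about a normal mean that are a given distance apart, two alternating lattices are the hardest to distinguish. This identifies the exact power function.
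- We give a tuning-free test that keeps its level without density or correlation assumptions. For Gaussian predictors it has the optimal separation rate, and it reaches $2\log p$ whenever any test can.

The constant in $2\log p$ is familiar from Gaussian linear and location models (Ingster et al. 2010; Arias-Castro et al. 2011; Cai et al. 2014). Hypothesis (1) is much larger than the nulls studied there. The closest minimax result for a composite quantile null that we know is due to Ai et al. (2026). They show that the quantile indicator can raise the separation rate in nonparametric instrumental variable models. Their nuisance parameter is a function, and their bounds match up to logarithmic factors. Here the nuisance quantile is a scalar, its whole cost is logarithmic, and we obtain both the constant and the limiting power.

Section 2 describes the tests and Sect. 3 states the main results. Section 4 treats non-Gaussian predictors, Sect. 5 evaluates the limits numerically, and Sect. 6 concludes. All proofs are in the appendices.

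## 2 Methodology

Write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. Let $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $\log_+=0\vee\log$. The symbol $\lesssim$ hides a constant independent of $n$. The variable $Z$ is standard normal, with density $\phi$ and upper $\beta$-quantile $z_\beta$. We fix $\tau,\alpha\in(0,1)$ and put $\sigma=\{\tau(1-\tau)\}^{1/2}$. Our procedures are invariant to the location and scale of each predictor, so we assume $EX_k=0$ and $EX_k^2=1$.

### 2.1 A review of the maximum quantile correlation test

Let $Y$ have a continuous distribution function $F_Y$ and $\tau$th quantile $Q_\tau(Y)$. With $U=F_Y(Y)$ and $\xi=\{\tau-I(U\le\tau)\}/\sigma$, the quantile correlation is $\mathrm{qcor}_\tau(Y,X_k)=E(\xi X_k)$.

Given an i.i.d. sample $(Y_i,\mathbf x_i)$, let $R_i$ be the rank of $Y_i$. Let $\overline X_k$ and $\hat s_k^2$ be the sample mean and variance of the $k$th predictor, and put $\hat\xi_i=\{\tau-I(R_i\le\lceil n\tau\rceil)\}/\sigma$. Then

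$$\widehat{\mathrm{qcor}}_\tau(Y,X_k)=(n\hat s_k)^{-1}\sum_{i=1}^n\hat\xi_i(X_{ik}-\overline X_k).$$

For independent $N(0,1)$ multipliers $e_i$, let $\hat c_\beta$ be the conditional upper $\beta$-quantile of

$$\max_k\Big|n^{-1/2}\hat s_k^{-1}\sum_{i=1}^n e_i\hat\xi_i(X_{ik}-\overline X_k)\Big|.$$

The test of Xu and An (2024) is $\Psi=I\{n^{1/2}\max_k|\widehat{\mathrm{qcor}}_\tau(Y,X_k)|>\hat c_\alpha\}$.

### 2.2 The quantile correlation curve

We now move the point at which the sample is split. Put $j(t)=\lceil n\tau+\sigma tn^{1/2}\rceil$ and

$$T_k(t)=-\frac{1}{\sigma\hat s_kn^{1/2}}\sum_{i:R_i\le j(t)}(X_{ik}-\overline X_k),\qquad \mathbf h(t)=-\frac{n^{1/2}}{\sigma}E\{\mathbf x\,I(U\le\tau+\sigma tn^{-1/2})\}.$$

The vector $\mathbf T(t)$ consists of partial sums of induced order statistics (Bhattacharya 1974). We have $\Psi=I\{\|\mathbf T(0)\|_\infty>\hat c_\alpha\}$, and $H_0$ says that $\mathbf h(0)=\mathbf 0$. Let

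$$Z_n=n^{-1/2}\sum_i\xi_i,\qquad \mathbf W_n=n^{-1/2}\sum_i\{\xi_i\mathbf x_i-E(\xi\mathbf x)\}.$$

Lemma 3 shows, without any smoothness assumption, that

$$\mathbf T(t)\approx\mathbf W_n+\mathbf h(t+Z_n).\tag{2}$$

Thus the curve $\mathbf h$ is observed with a vertical error $\mathbf W_n$ and a horizontal error $Z_n$. The multiplier bootstrap reproduces only the first. If $Q_\tau(Y)$ were known, the second would be observed and could be removed.

### 2.3 An interval testing procedure

Since the law of $Z_n$ is known, (2) suggests the following test.

(S1). Set $\beta=1-(1-\alpha)^{1/2}$ and compute $\hat c_\beta$.

(S2). Compute $\mathbf T(t)$ for $|t|\le z_{\beta/2}$. This takes one sort and $p$ cumulative sums.

(S3). Reject if $\min_{|t|\le z_{\beta/2}}\|\mathbf T(t)\|_\infty>\hat c_\beta$.

We denote this test by $\Psi^{\mathrm{int}}$. Optimizing over a confidence set for a nuisance parameter is the device of Berger and Boos (1994). The pivotality of quantile indicators was exploited by Chernozhukov et al. (2009).

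## 3 Theoretical properties

We use the following conditions, in which $p$, $\lambda$ and $M$ may depend on $n$.

(C1). $F_Y$ is continuous, $\log^7(pn)=o(n)$, and $\max_kE\exp(X_k^2/C_0)\le2$ for a fixed $C_0\ge3$.

(C2). $\mathbf x\sim N(\mathbf 0,\boldsymbol\Sigma)$ with $\lambda_{\max}(\boldsymbol\Sigma)\le\lambda$, where $1\le\lambda\le p$.

(C3). $\mathbb P(U\in J\mid\mathbf x)\le M|J|$ almost surely for every interval $J$, where $2\le M\le\infty$.

Condition (C1) is assumed throughout. The choice $\lambda=p$ allows every correlation matrix. Condition (C3) bounds the ratio of the conditional to the marginal density of $Y$, and $M=\infty$ allows every dependence of $Y$ on $\mathbf x$. Define

$$L=M\wedge n^{1/2},\qquad \ell=2\log L,$$

so that $\ell=\log n$ for unrestricted responses. Among the laws satisfying (C1)–(C3), let $\mathcal G_0$ contain those obeying $H_0$. Let $\mathcal G_1(D)$ contain those with $n\max_k\mathrm{qcor}_\tau^2(Y,X_k)\ge D$.

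**Theorem 1** *Fix $\epsilon>0$.*

*(i) If $L\to\infty$, $\log p=O(\log L)$ and $\log(p/\lambda^2)/\log L\to\nu\in\mathbb R$, then*

$$\sup_{\mathcal G_0}\mathbb P(\Psi=1)\to\alpha+(1-\alpha)\mathbb P(Z^2>\nu).$$

*(ii) If $\log L=o(\log p)$ and $\lambda\le p^{1/2-\epsilon}$, then $\sup_{\mathcal G_0}|\mathbb P(\Psi=1)-\alpha|\to0$.*

*(iii) If $L\to\infty$ and $\lambda\ge p^{1/2+\epsilon}$, then $\sup_{\mathcal G_0}\mathbb P(\Psi=1)\to1$.*

*The limits are unchanged if $\mathcal G_0$ is restricted to laws with $\mathbb P\{Y\le Q_\tau(Y)\mid\mathbf x\}=\tau$.*

Part (ii) is a blessing of dimensionality. Up to logarithmic factors, the horizontal error disturbs at most $\lambda$ coordinates, while the critical value is at least that of $p/\lambda$ nearly independent ones. The worst laws are heteroscedastic: a rare subgroup has responses concentrated near $Q_\tau(Y)$.

Next consider all tests $\varphi$, possibly randomized. The minimax power is

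$$\Pi_n(D)=\sup\Big\{\inf_{\mathcal G_1(D)}E\varphi:\ \sup_{\mathcal G_0}E\varphi\le\alpha\Big\}.$$

For $A>0$, define $r\in(0,A)$ and $\pi_\alpha(A)$ by

$$\mathbb P\{\mathrm{dist}(Z,2A\mathbb Z)>r\}=\alpha,\qquad \pi_\alpha(A)=\mathbb P\{\mathrm{dist}(Z+A,2A\mathbb Z)>r\}.\tag{3}$$

This is the Neyman–Pearson power for $N(0,1)$ against $N(A,1)$ when the observation is reduced modulo $2A$; see the proof of Proposition 1. The function $\pi_\alpha$ is continuous, and $\alpha<\pi_\alpha(A)<1$.

**Theorem 2** *(i) If $p\to\infty$ and $0<\epsilon<2$, then $\Pi_n\{(2-\epsilon)\log p\}\to\alpha$. If also $\log L=o(\log p)$, then $\Pi_n\{(2+\epsilon)\log p\}\to1$.*

*(ii) Suppose that $L\to\infty$, $\log p/\log L\to\gamma<\infty$ and $\log\lambda/\log L\to\kappa$. Then, for $a>0$,*

$$\Pi_n(a^2\ell)\to\begin{cases}\alpha,&a^2<\gamma,\\ \pi_\alpha\{(a^2-\kappa)^{1/2}\},&a^2>\gamma.\end{cases}$$

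Passing to subsequences, and using the monotonicity of $\Pi_n$ and the continuity of $\pi_\alpha$, gives the following.

**Corollary 1** *(i) If $\lambda=p$, $M=\infty$ and $\log p=O(\log n)$, then for every $A>0$,*

$$\Pi_n(2\log p+A^2\log n)\to\pi_\alpha(A).$$

*(ii) For any $\lambda$ and $M$, if $p\to\infty$ and $C>2$, then $\Pi_n(C\log p)\to1$ if and only if $\log L=o(\log p)$.*

If $Q_\tau(Y)$ were known, one could reject when $\|\mathbf T(-Z_n)\|_\infty>\hat c_\alpha$. By Lemmas 3–5, this test has limiting size $\alpha$, and its power tends to one in the setting of Corollary 1(i). The loss $1-\pi_\alpha(A)$ is therefore due entirely to the unknown quantile. With unrestricted correlations, the costs $2\log p$ and $A^2\log n$ add. With bounded eigenvalues, $\kappa=0$ and only the larger cost is paid.

For $\boldsymbol\Sigma=\mathbf I$ and polynomial $p$, our least favourable laws satisfy conditions (C1)–(C5) of Xu and An (2024) uniformly in $n$, once $Y$ is replaced by $U$; see Lemma 7. This replacement does not change $\Psi$. Theorem 1(i) thus shows that their Theorem 1 needs a further assumption. So does their Theorem 2: for $p\asymp n^c$, the size of $\Psi$ is eventually below some $\alpha'<1$, and our Theorem 2(ii) applies at level $\alpha'$.

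The function $\pi_\alpha$ arises from an extremal property of the normal location model.

**Proposition 1** *(i) Let $\mathcal A_0,\mathcal A_1\subset\mathbb R$ be nonempty sets at distance at least $A$. Some test $\varphi$ satisfies $E\varphi(Z+\mu)\le\alpha$ for $\mu\in\mathcal A_0$ and $E\varphi(Z+\mu)\ge\pi_\alpha(A)$ for $\mu\in\mathcal A_1$. For finite sets, it can be taken to be the indicator of a finite union of intervals.*

*(ii) For $\mathcal A_0=2A\mathbb Z$ and $\mathcal A_1=A+2A\mathbb Z$, the bound $\pi_\alpha(A)$ cannot be improved.*

The test attaining Theorem 2(ii) is randomized and depends on the parameters of the class. The interval test needs none of these parameters.

**Theorem 3** *We have $\limsup_n\sup_{\mathcal G_0}\mathbb P(\Psi^{\mathrm{int}}=1)\le\alpha$. If $pL\to\infty$, $A,\epsilon>0$ and $D_n^{1/2}=\{(2+\epsilon)\log p\}^{1/2}+(A+z_{\beta/2})\ell^{1/2}$, then*

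$$\liminf_n\inf_{\mathcal G_1(D_n)}\mathbb P(\Psi^{\mathrm{int}}=1)\ge\mathbb P(|Z|<A).$$

By Theorem 2, the order $\log p+\log L$ of this separation is optimal. When $\log L=o(\log p)$, the interval test is uniformly consistent at $(2+\epsilon)\log p$.

## 4 Extension to non-Gaussian predictors

Normality determines the constants above, but the statements about validity hold more generally. Consider the following condition.

(C4). $E\exp(\mathbf a^{\mathrm T}\mathbf x)\le\exp(C_0\|\mathbf a\|^2)$ for all $\mathbf a\in\mathbb R^p$.

**Theorem 4** *(i) The level bound in Theorem 3 holds uniformly over all null laws satisfying (C1).*

*(ii) If $\log L=o(\log p)$, then $\mathbb P(\Psi=1)\to\alpha$ uniformly over null laws satisfying (C1), (C3) and (C4).*

Part (ii) recovers the sub-Gaussian case of Theorem 1 of Xu and An (2024) in two situations. One is that $p$ is superpolynomial, with no density assumption. The other is that $M$ is fixed and $p\to\infty$.

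## 5 Numerical values of the limits

Tables 1 and 2 evaluate our formulas at $\alpha=0.05$. They are asymptotic worst-case values, not simulation results, and convergence to them may be slow.

**Table 1** Limiting worst-case size of $\Psi$ for $M=\infty$ and polynomial $p$

| $p/\lambda^2$ | $1$ | $n^{1/2}$ | $n$ | $n^2$ | $n^3$ |
|---|---|---|---|---|---|
| Size | 1 | 0.351 | 0.199 | 0.093 | 0.064 |

**Table 2** Limiting minimax power in Corollary 1(i)

| $A$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\pi_{0.05}(A)$ | 0.05 | 0.18 | 0.70 | 0.96 |

Under strong dependence, a fixed smooth model already distorts the size. Let $\tau=1/2$, $X_1=\cdots=X_p\sim N(0,1)$ and $Y=e^{X_1}\varepsilon$, with $\varepsilon$ an independent standard normal variable. Then $E(X_1\mid Y=0)=-1$, so $h_k(t)\to t$. By Lemmas 3 and 4, the rejection probability of $\Psi$ tends to $\mathbb P(2^{1/2}|Z|>z_{0.025})\approx0.166$.

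## 6 Discussion

An estimated quantile shifts the quantile correlation curve horizontally. For unrestricted responses and polynomial dimension, this shift inflates the worst-case size of the bootstrap test and limits the power of every valid test. The logarithmic cost in power comes from laws that vary on a scale close to $n^{-1/2}$ near the quantile. A bound $M<n^{1/2}$ on the density ratio reduces the cost from $\log n$ to $2\log M$.

We have not treated the critical value $a^2=\gamma$, the case $\lambda=p^{1/2+o(1)}$ in Theorem 1(ii)–(iii), or censored responses. The interval test is conservative under independence, where its rejection probability tends to $\beta$. We do not know whether a single tuning-free test can attain $\pi_\alpha(A)$ for all $A$.

## Appendix A: Necessary lemmas

Stochastic orders are taken along an arbitrary sequence of laws satisfying the stated conditions, which gives the uniformity claimed in the theorems. We write $\Lambda=\log(pn)$ and abbreviate "with probability tending to one" to w.h.p.

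**Lemma 1** (Chernozhukov et al. 2017, Proposition 2.1 and Lemma A.1; 2015, Theorem 2) *Let $\mathbf y_i\in\mathbb R^d$ be i.i.d. and centered. Suppose their coordinates have variances bounded away from zero and bounded sub-exponential norms. Let $\mathbf y$ be centered Gaussian with the same covariance.*

*(a) The laws of $n^{-1/2}\sum_i\mathbf y_i$ and $\mathbf y$ differ by $O[\{\log^7(dn)/n\}^{1/6}]$ uniformly over rectangles.*

*(b) $\sup_x\mathbb P(x<\|\mathbf y\|_\infty\le x+\delta)\lesssim\delta\log^{1/2}(2d)$.*

*(c) Changing each covariance of $\mathbf y$ by at most $\Delta$ changes the distribution function of $\|\mathbf y\|_\infty$ uniformly by $O[\Delta^{1/3}\{1\vee\log(2d/\Delta)\}^{2/3}]$.*

Under (C2), write $\mathbf x=\mathbf B\mathbf g$ with $\mathbf g$ standard normal and $\mathbf B$ of full column rank. The rows of $\mathbf B$ are unit vectors, so $\|\mathbf B\mathbf a\|_\infty\le\|\mathbf a\|$. Also $\|\mathbf B\mathbf a\|^2\le\lambda\|\mathbf a\|^2$. Define $\mathbf v(t)$ like $\mathbf h(t)$, with $\mathbf g$ in place of $\mathbf x$, so that $\mathbf h=\mathbf B\mathbf v$.

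**Lemma 2** *Under (C2) and (C3), for $t\ne t'$ in a bounded set and large $n$,*

$$\|\mathbf v(t)-\mathbf v(t')\|\le|t-t'|\Big\{\ell+2\log_+\frac1{\sigma|t-t'|}\Big\}^{1/2}\le\ell^{1/2}|t-t'|+\sigma^{-1}.$$

*Under (C3) and (C4), the same bounds hold for $\|\mathbf h(t)-\mathbf h(t')\|$ up to a constant factor.*

*Proof* This is the usual argument for the level-one inequality (cf. Talagrand 1996). We have $\mathbf v(t)-\mathbf v(t')=-(t-t')\boldsymbol\mu$, where $\boldsymbol\mu=E(\mathbf g\mid U\in J)$ and $|J|=\sigma|t-t'|n^{-1/2}$. Given $U\in J$, the vector $\mathbf g$ has density at most $M'=M\wedge|J|^{-1}$ with respect to its unconditional law. Jensen's inequality gives

$$e^{\|\boldsymbol\mu\|^2}\le E(e^{\boldsymbol\mu^{\mathrm T}\mathbf g}\mid U\in J)\le M'e^{\|\boldsymbol\mu\|^2/2}.$$

Hence $\|\boldsymbol\mu\|^2\le2\log M'$. Under (C4), repeat the argument with $\boldsymbol\mu=E(\mathbf x\mid U\in J)$ and $\exp\{\boldsymbol\mu^{\mathrm T}\mathbf x/(2C_0)\}$. ∎

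**Lemma 3** *Under (C1), for each fixed $R$,*

$$\sup_{|t|\le R}\|\mathbf T(t)-\mathbf W_n-\mathbf h(t+Z_n)\|_\infty=o_P(\Lambda^{-1/2})+O_P\{(\Lambda/n)^{1/2}\}\|\mathbf h(0)\|_\infty .$$

*Proof* Let $\mathbb G(u)$ be the sum $\sum_i\mathbf x_i\{I(U_i\le u)-I(U_i\le\tau)\}$ minus its mean. For fixed $R'$, we claim that

$$\sup_{|u-\tau|\le R'n^{-1/2}}\|\mathbb G(u)\|_\infty=O_P(n^{1/4}\Lambda).\tag{4}$$

Truncate all $X_{ik}$ at a large multiple of $\Lambda^{1/2}$. W.h.p. no observation changes, and the means of the sums change by $o(1)$. Each truncated sum has variance $O(n^{1/2}\Lambda)$. Bernstein's inequality and a union bound give (4) on a grid of mesh $1/n$. The largest number of $U_i$ in a grid cell is $O_P(\log n)$, which extends the bound to all $u$. With $\mathbf x_i$ replaced by $1$, the same argument gives $O_P(n^{1/4}\log n)$.

Let $\hat u$ be the $j(t)$th order statistic of the $U_i$, so that $\hat u-\tau=O_P(n^{-1/2})$ uniformly in $|t|\le R$. Exactly $n\tau-\sigma n^{1/2}Z_n$ of the $U_i$ are at most $\tau$. The scalar bound therefore gives, uniformly,

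$$\hat t:=n^{1/2}(\hat u-\tau)/\sigma=t+Z_n+O_P(n^{-1/4}\log n).$$

Rearranging the definition of $T_k$ yields the identity

$$\hat s_kT_k(t)=W_{nk}+h_k(\hat t)+\frac{\{j(t)-n\tau\}\overline X_k-\mathbb G_k(\hat u)}{\sigma n^{1/2}}.$$

The last term is $O_P(n^{-1/4}\Lambda)$ uniformly in $k$ and $t$. Truncation also gives $E\{|X_k|I(U\in J)\}\lesssim(|J|+n^{-1})\log^{1/2}n$. Hence

$$\|\mathbf h(\hat t)-\mathbf h(t+Z_n)\|_\infty=O_P(n^{-1/4}\log^{3/2}n),\qquad \|\mathbf h(t+Z_n)-\mathbf h(0)\|_\infty=O_P(\Lambda^{1/2}).$$

Finally, $\max_k|\hat s_k-1|=O_P\{(\Lambda/n)^{1/2}\}$ and $\|\mathbf W_n\|_\infty=O_P(\Lambda^{1/2})$. The claim follows from $\Lambda^7=o(n)$. ∎

Let $\boldsymbol\Theta=E(\xi^2\mathbf x\mathbf x^{\mathrm T})$, and let $c(\beta)$ be the upper $\beta$-quantile of $\|N(\mathbf 0,\boldsymbol\Theta)\|_\infty$.

**Lemma 4** *Assume (C1) and fix $\beta\in(0,1)$.*

*(a) For each small $\epsilon>0$, $c(\beta+\epsilon)\le\hat c_\beta\le c(\beta-\epsilon)$ w.h.p.*

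*(b) Under $H_0$, for fixed $R$ and any $\delta_n=o_P\{\log^{-1/2}(2p)\}$,*

$$\mathbb P(|Z_n|\le R,\ \|\mathbf W_n\|_\infty\le\hat c_\beta+\delta_n)\to(1-\beta)\mathbb P(|Z|\le R).$$

*Proof* The variable $\xi^2$ is bounded away from zero and infinity, and hence so is the diagonal of $\boldsymbol\Theta$. We have $\hat\xi_i\ne\xi_i$ for $O_P(n^{1/2})$ indices, and $\max_{i,k}X_{ik}^2=O_P(\Lambda)$. With Bernstein's inequality, this puts the bootstrap covariance within $O_P(\Lambda n^{-1/2})$ of $\boldsymbol\Theta$ entrywise. Lemma 1(c) gives (a).

Since $\xi^2=1+(2\tau-1)\xi/\sigma$, under $H_0$ we have $\mathrm{cov}(Z_n,\mathbf W_n)=E(\xi^2\mathbf x)=\mathbf 0$. Part (b) follows from (a), Lemma 1(a) applied to $(Z_n,\mathbf W_n)$, and Lemma 1(b). ∎

**Lemma 5** *Assume (C1) and (C2). The quantities $K$, $\mathbf e$, $a_k$ and $b_k$ below are nonrandom and may depend on $n$.*

*(a) For a nonempty index set $K$ and a vector $\mathbf e$ of norm one or zero,*

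$$\max_{k\in K}\Big(|W_{nk}|-[2\{1-(\mathbf B\mathbf e)_k^2\}\log\#K]^{1/2}\Big)\le O_P(1).$$

*(b) The variable $\max_k(|W_{nk}+a_k|-b_k)$ is within $O_P(1)$ of any of its medians.*

*(c) For fixed $\beta,\eta\in(0,1)$,*

$$\{2(1-\eta)\log_+(\eta^2p/\lambda)\}^{1/2}-O_P(1)\le\hat c_\beta\le(2\log p)^{1/2}+O_P(1).$$

*Proof* Both $\boldsymbol\Theta$ and $\mathrm{cov}(\mathbf W_n)$ have the form $\mathbf B(\mathbf I+\boldsymbol\Delta)\mathbf B^{\mathrm T}$. For the first, $\boldsymbol\Delta=E\{\xi^2(\mathbf g\mathbf g^{\mathrm T}-\mathbf I)\}$. For the second, subtract $E(\xi\mathbf g)E(\xi\mathbf g)^{\mathrm T}$ from this. Bessel's inequality for Hermite polynomials bounds the Frobenius norm $\|\boldsymbol\Delta\|_F$ by a constant in both cases. Moreover,

$$E\|\mathbf B(\mathbf I+\boldsymbol\Delta)^{1/2}\mathbf g-\mathbf B\mathbf g\|_\infty^2\le\|(\mathbf I+\boldsymbol\Delta)^{1/2}-\mathbf I\|_F^2\le\|\boldsymbol\Delta\|_F^2 .$$

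The variables $\xi X_k$ have uniformly bounded densities, so their variances are bounded away from zero. By Lemmas 1(a) and 4(a), it suffices to prove the corresponding claims for $\mathbf B\mathbf g$.

For (a), subtract $(\mathbf B\mathbf e)_k\mathbf e^{\mathrm T}\mathbf g$ from the $k$th coordinate. The residual has variance $1-(\mathbf B\mathbf e)_k^2$, and a union bound applies. Taking $\mathbf e=\mathbf 0$ also gives the upper bound in (c). Part (b) is Gaussian concentration for a 1-Lipschitz function.

For the lower bound in (c), note that $\sum_l\Sigma_{kl}^2\le\lambda$. Each row of $\boldsymbol\Sigma$ thus has at most $\lambda/\eta^2$ entries exceeding $\eta$. Greedy selection gives at least $\eta^2p/\lambda$ coordinates with pairwise correlations at most $\eta$. Slepian's inequality compares their maximum with that of an equicorrelated vector with correlation $\eta$, which gives the bound. ∎

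**Lemma 6** *Under $P$, let $G_1,\ldots,G_s$ be i.i.d. standard normal and independent of $(Y,V)$, where $s\to\infty$ and $s\le p$. Let $\zeta=\zeta(Y)$ be uniformly bounded, with $E(\zeta\mid V)=0$ and $E\zeta^2\to1$. Fix $\epsilon\in(0,1)$, put $\eta=\{2(1-\epsilon)\log(s)/n\}^{1/2}$, and define*

$$dP^{(k)}/dP=1+\eta\zeta G_kI(|G_k|\le n^{1/4}).$$

*This density is uniformly $1+o(1)$, and it preserves the laws of $(Y,V)$ and of $(V,G_1,\ldots,G_s)$. The total variation distance between $s^{-1}\sum_k(P^{(k)})^{\otimes n}$ and $P^{\otimes n}$ tends to zero.*

*Proof* The first claims follow from $\eta n^{1/4}\to0$, the symmetry of $G_k$, and $E(\zeta\mid V)=0$. Given all $(Y_i,V_i)$, the sample likelihood ratios $\mathcal L_1,\ldots,\mathcal L_s$ are i.i.d. with mean one. A Taylor expansion gives

$$E\mathcal L_1^{1+\epsilon}\le\exp[\{1+o(1)\}\epsilon(1+\epsilon)n\eta^2/2]=s^{\epsilon(1-\epsilon^2)+o(1)}.$$

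The inequality of von Bahr and Esseen (1965), applied conditionally, yields

$$E\Big|s^{-1}\sum_k(\mathcal L_k-1)\Big|^{1+\epsilon}\le2s^{-\epsilon}(1+E\mathcal L_1^{1+\epsilon})\to0.\qquad∎$$

**Lemma 7** *Let $L\to\infty$. Let $J\subset(0,1)$ be an interval of length $w\sim(\log L)/L$, and let $\varsigma:J\to\{-1,1\}$ be measurable. For large $n$ there is a pair $(U,V)$, with $U$ uniform and $V$ standard normal, that has the following properties.*

*(a) $E(V\mid U=u)=m\varsigma(u)$ for $u\in J$, where $m\sim\ell^{1/2}$.*

*(b) $U$ and $V$ are independent given $U\notin J$.*

*(c) The conditional density of $U$ given $V$ is at most $L/2$ everywhere and at most $2$ outside $J$. Its integral over $J$ tends to zero uniformly in $V$.*

*Proof* Put $q=(\log L)^2/L$. Give $V$ the following conditional density, given $U=u$:

$$\frac{\phi(v)I\{\varsigma(u)v>z_q\}}{q}\quad(u\in J),\qquad \frac{\phi(v)}{1-w}\Big[1-\frac1q\int_JI\{\varsigma(u')v>z_q\}\,du'\Big]\quad(u\notin J).$$

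These are densities for large $n$ because $w/q\to0$, and their integral over $u$ is $\phi(v)$. Part (a) holds with $m=\phi(z_q)/q\sim\{2\log(1/q)\}^{1/2}$, and (b) is immediate. The density of $U$ given $V$ is at most $1/q$ on $J$ and at most $1/(1-w)$ elsewhere, which gives (c). ∎

## Appendix B: Proofs of the main results

Both constructions below use the same *block design* with loading $\rho\in[0,1]$. Let $s=\lfloor\lambda\rfloor$ and

$$X_k=\rho V+(1-\rho^2)^{1/2}G_k,\qquad k\le s,$$

where the $G_k$ are i.i.d. standard normal and independent of $(Y,V)$. Divide the remaining predictors into at most $p/s$ groups of size at most $s$. Within a group, all predictors equal one standard normal variable that is independent of everything else. This design satisfies (C2).

### Proof of Theorem 1

*Step 1: arbitrary null laws.* In cases (i) and (ii), $b:=(\log p+\log L)^{1/2}\to\infty$. Fix $R>0$. Let $K$ contain the indices $k$ with $|h_k(t)|>b^{-2}$ at some point of a grid of mesh $b^{-3}$ in $[-R,R]$.

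Since $\mathbf v(0)=\mathbf 0$, Lemma 2 gives $\|\mathbf h(t)\|^2\lesssim\lambda b^2$. Hence $\#K\lesssim\lambda b^9$. The same lemma gives

$$\max_{k\notin K}\sup_{|t|\le R}|h_k(t)|\lesssim b^{-2}.\tag{5}$$

For fixed $t$, apply Lemma 5(a) with $\mathbf e=\mathbf v(t)/\|\mathbf v(t)\|$, or with $\mathbf e=\mathbf 0$ if $\mathbf v(t)=\mathbf 0$. Since $h_k(t)=(\mathbf B\mathbf e)_k\|\mathbf v(t)\|$, the Cauchy–Schwarz inequality gives

$$\max_{k\in K}|W_{nk}+h_k(t)|\le\{\|\mathbf v(t)\|^2+2\log_+\#K\}^{1/2}+O_P(1)\le(R^2\ell+2\log\lambda)^{1/2}+o_P(b).\tag{6}$$

An empty maximum is read as zero. The last bound is uniform in $|t|\le R$, by Lemma 2 and finite grids of arbitrarily small fixed mesh. Letting $\eta\downarrow0$ in Lemma 5(c) gives

$$\hat c_\alpha\ge\{2\log(p/\lambda)\}^{1/2}-o_P(b).\tag{7}$$

Suppose that $R^2<\nu$ in case (i), and let $R$ be arbitrary in case (ii). Then $2\log(p/\lambda^2)-R^2\ell\gtrsim b^2$, so (7) exceeds (6) by a positive multiple of $b$ w.h.p.

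On $\{|Z_n|\le R\}$, Lemma 3 now shows that w.h.p. both $|T_k(0)|$ and $|W_{nk}|$ are below $\hat c_\alpha-1$ for all $k\in K$. Outside $K$ they differ uniformly by $o_P\{\log^{-1/2}(2p)\}$, by (5). Lemma 4(b) therefore gives

$$\mathbb P(|Z_n|\le R,\ \Psi=0)\to(1-\alpha)\mathbb P(|Z|\le R).\tag{8}$$

Letting $R\to\infty$ proves (ii). Letting $R^2\uparrow\nu$ proves the upper bound in (i), which is trivial for $\nu\le0$.

*Step 2: worst null laws.* Apply Lemma 7 with $J=[\tau-\tau w,\tau+(1-\tau)w]$ and $\varsigma\equiv1$. Take $Y=U$ and the block design. A fraction $\tau$ of both $J$ and its complement lies below $\tau$. Hence $\mathbb P(U\le\tau\mid\mathbf x)=\tau$, the law belongs to $\mathcal G_0$, and $\boldsymbol\Theta=\boldsymbol\Sigma$.

Since $n^{1/2}w\to\infty$, we have $h_k(t)=-\rho mt$ for $k\le s$, bounded $t$ and large $n$. Apply Lemma 1(a) to $\max_{k\le s}W_{nk}$ and $\max_{k\le s}(-W_{nk})$. Together with Lemmas 3 and 4(a), this gives

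$$\begin{aligned}\|\mathbf T(0)\|_\infty&\ge\rho m|Z_n|+\{2(1-\rho^2)\log s\}^{1/2}-O_P(1),\\ \hat c_\alpha&\le\{2(1-\rho^2)\log s\}^{1/2}\vee\{2\log(p/s)\}^{1/2}+O_P(1).\end{aligned}\tag{9}$$

For (iii), we may assume $\epsilon\le1/2$. Take $\rho^2=\epsilon$. Then $\log(p/s)\le(1-\rho^2)\log s+O(1)$, while $\rho m|Z_n|\to\infty$ in probability. Hence $\Psi=1$ w.h.p.

For (i), fix $z>0$ with $z^2>\nu$ and take $\rho^2=z^2\ell/(z^2\ell+2\log s)$. On $\{|Z_n|\ge z\}$, the first bound in (9) is at least $(z^2\ell+2\log s)^{1/2}-o_P(\ell^{1/2})$. W.h.p. this exceeds the second bound. Thus $\mathbb P(|Z_n|\ge z,\Psi=0)\to0$.

If $\nu\le0$, let $z\downarrow0$. If $\nu>0$, combine this with (8), and let $R$ and $z$ tend to $\nu^{1/2}$. ∎

### Proof of Proposition 1

*Part (ii).* By Jacobi's triple product, the density of $Z$ modulo $2A$ is proportional to

$$\prod_{j\ge1}\{1+2q^{2j-1}\cos(\pi x/A)+q^{4j-2}\},\qquad q=e^{-\pi^2/(2A^2)}.$$

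It is even and strictly decreasing on $[0,A]$. This has two consequences. First, the test in (3) is the Neyman–Pearson test among $2A$-periodic tests. Second, its power function takes values in $[\alpha,\pi_\alpha(A)]$.

Given any test $\varphi$, take a weak* limit point of $N^{-1}\sum_{j=1}^N\varphi(\cdot+2jA)$. It is periodic and inherits the size and power bounds of $\varphi$ on the two lattices. This proves (ii).

*Part (i).* By weak* compactness, it suffices to treat finite sets. We count zeros, as in Kolmogorov's comparison theorem in approximation theory. We need two consequences of the total positivity of the normal kernel (Karlin 1968):

- A nonzero finite combination of translates of $\phi$ has no more real zeros than its ordered coefficients have sign changes.
- Convolving a bounded function with $\phi$ does not increase its number of sign changes.

Let $\varphi$ be a maximin level-$\alpha$ test, $f(\mu)=E\varphi(Z+\mu)$ and $\pi^*=\min_{\mathcal A_1}f$. The size constraints are strictly feasible. Lagrange duality therefore gives coefficients $c_\mu$, nonpositive on $\mathcal A_0$, nonnegative on $\mathcal A_1$ and not all zero, such that almost everywhere

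$$\varphi(x)=I\Big\{\sum_\mu c_\mu\phi(x-\mu)>0\Big\}.$$

Moreover, $f(\mu)=\alpha$ if $c_\mu<0$, and $f(\mu)=\pi^*$ if $c_\mu>0$. Every maximin test is thus an indicator. The constant test $\alpha$ is not, so $\pi^*>\alpha$.

Let $N$ be the number of sign changes of $(c_\mu)$. Then $\varphi$ has between $1$ and $N$ jumps. The derivative $f'$ is a combination of translates of $\phi$ centered at these jumps, so it has at most $N-1$ zeros.

The sign changes of $(c_\mu)$ give $N$ intervals with disjoint interiors. Each has length at least $A$, with $f=\alpha$ at one end and $f=\pi^*$ at the other. On one of them, say $[x,y]$, the function $f$ is strictly monotone. By reflection, assume that it is increasing.

Suppose that $\pi^*<\pi_\alpha(A)$. Choose $A'<A$ with $\pi_\alpha(A')>\pi^*$, and points $x<x'<y'<y$ with $y'-x'=A'$. Choose $\epsilon>0$ such that

$$\alpha+\epsilon<f(x')<f(y')<\pi^*-\epsilon.$$

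Let $H$ be the affine map sending $\alpha$ to $\alpha+\epsilon$ and $\pi_\alpha(A')$ to $\pi^*-\epsilon$. It has slope in $(0,1)$ and a fixed point in $(0,1)$, so it maps $[0,1]$ into $(0,1)$.

Let $\varphi_0$ be the test (3) for $A'$, and put $\varphi_1=H\{\varphi_0(\cdot-x')\}$. Its power function $f_1$ takes values in $[\alpha+\epsilon,\pi^*-\epsilon]$, and attains these endpoints at $x'$ and $y'$, respectively.

Consequently $f-f_1$ has the sign of $c_\mu$ at each $\mu$ with $c_\mu\ne0$. Its signs at $x,x',y',y$ are $-,+,-,+$. So it has at least $N+2$ sign changes. But $0<\varphi_1<1$, so $\varphi-\varphi_1$ has at most $N$ sign changes, a contradiction. ∎

### Proof of Theorem 2

*Step 1: part (i).* Apply Lemma 6 with $Y$ uniform, $V$ constant, $\zeta=\xi$ and $\mathbf x=(G_1,\ldots,G_p)^{\mathrm T}$. Then $P\in\mathcal G_0$. Each $P^{(k)}$ satisfies (C1)–(C3) and has $n\,\mathrm{qcor}_\tau^2(Y,X_k)\sim2(1-\epsilon)\log p$. Since $\epsilon$ is arbitrary and $\Pi_n\ge\alpha$, the first claim follows. So does the case $a^2<\gamma$ of (ii).

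The second claim follows from Theorem 3 at level $\alpha/2$, whose proof does not use the present theorem. From now on, $a^2>\gamma\ge\kappa$.

*Step 2: no test does better.* Fix $A>(a^2-\kappa)^{1/2}$ and put $d=\sigma An^{-1/2}$. Choose $w\sim(\log L)/L$ to be a multiple of $4d$. For each fixed $j\in\mathbb Z$, apply Lemma 7 with $J$ centered at $\tau+jd$. Let $\varsigma$ equal $-1,+1,-1,\ldots$ on consecutive subintervals of length $d$.

Then $E(V\mid U\notin J)=0$. On $J$, the function $u\mapsto-E\{VI(U\le u)\}$ zigzags between $0$ and $md$, and it vanishes at the center. Hence

$$n^{1/2}E(\xi V)=0\ \text{ for even }j,\qquad n^{1/2}E(\xi V)=mA\ \text{ for odd }j.$$

Let $Y$ be the increasing piecewise linear function of $U$ that maps the parts below, inside and above $J$ onto $(0,1)$, $[1,2]$ and $(2,3)$. Choose $\epsilon\in(0,1)$ with $A^2+(1-\epsilon)\kappa>a^2$. Use the block design with $\rho^2=A^2/\{A^2+(1-\epsilon)\kappa\}$, and call the resulting law $P_j$. For even $j$, $P_j\in\mathcal G_0$.

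Let $j$ be odd. If $\kappa=0$, then $\rho=1$ and $P_j\in\mathcal G_1(a^2\ell)$ for large $n$. If $\kappa>0$, apply Lemma 6 to $P_j$ with

$$\zeta=\sigma^{-1}\{P_j(Y<1\mid U\notin J)-I(Y<1)\}I(U\notin J).$$

By Lemma 7(b), $E(\zeta\mid V)=0$. Also $E(\zeta-\xi)^2\to0$. Each $P_j^{(k)}$ satisfies (C1)–(C3), and under it

$$(n/\ell)^{1/2}\mathrm{qcor}_\tau(Y,X_k)\to\rho A+\{(1-\rho^2)(1-\epsilon)\kappa\}^{1/2}=\{A^2+(1-\epsilon)\kappa\}^{1/2}>a.$$

In either case, any tests $\varphi_n$ satisfy $\inf_{\mathcal G_1(a^2\ell)}E\varphi_n\le E_{P_j}\varphi_n+o(1)$ for each odd $j$.

The laws $P_j$ differ only through

$$P_j(Y<1)=\tau-w/2+jd,\qquad P_j(Y>2)=1-\tau-w/2-jd.$$

Their conditional laws given each of the three ranges of $Y$ are the same. Under $P_0$, the sample log likelihood ratio of $P_j$ is therefore $jAZ_n'-j^2A^2/2+o_P(1)$, where $Z_n'$ is asymptotically standard normal and does not depend on $j$.

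Take any subsequence along which all $E_{P_j}\varphi_n$ converge. By the representation theorem for power functions (van der Vaart 1998, Theorem 15.1), the limits equal $E\varphi(Z+jA)$ for a single test $\varphi$. Proposition 1(ii) now gives $\limsup_n\Pi_n(a^2\ell)\le\pi_\alpha(A)$. Let $A\downarrow(a^2-\kappa)^{1/2}$.

*Step 3: construction of a test.* We estimate the set of points at which the curve could vanish, and then apply Proposition 1(i) to that set. Fix $0<A<(a^2-\kappa)^{1/2}$. Take $\delta>0$, with $1/\delta$ an integer, so small that

$$(A^2+\kappa)^{1/2}\vee(\gamma^{1/2}+2\delta A)\le a-5\delta.\tag{10}$$

Let $\mathcal S=\delta\mathbb Z\cap[-1/\delta,1/\delta]$. For an array $f=\{f_k(t):k\le p,\ t\in\mathcal S\}$, define

$$r_k(f)=1\wedge\max_{t,\,t+\delta\in\mathcal S}\frac{|f_k(t+\delta)-f_k(t)|}{\delta},\qquad \Gamma_t(f)=\max_k\big[|f_k(t)|-\vartheta\{r_k(f)\}\big],$$

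where

$$\vartheta(r)=\{\kappa(1-r^2)\}^{1/2}\vee\big[\gamma^{1/2}\{1\wedge(2-r/\delta)\}\big].$$

Thus steeper coordinates get a smaller allowance for noise. Each $\Gamma_t$ is uniformly continuous for the maximum norm, with a modulus that does not depend on $p$.

Independently of each other and of the data, draw $\omega$ uniformly on $[-1/\delta,1/\delta]$ and $\chi$ uniformly on $[2\delta,3\delta]$. The random origin $\omega$ is a Hunt–Stein averaging device (Lehmann and Romano 2005, Chap. 8). Put

$$\hat f_k(t)=\ell^{-1/2}T_k(\omega+t),\qquad \hat{\mathcal A}=\{t\in\mathcal S:\Gamma_t(\hat f)\le\chi\}.$$

For $\mathcal A\subset\mathcal S$, let $\varphi_{\mathcal A}$ be the test of Proposition 1(i) for $\mathcal A$ against $\{t\in\mathcal S:\mathrm{dist}(t,\mathcal A)\ge A\}$. Set $\varphi_{\mathcal A}=1$ if the first set is empty, and $\varphi_{\mathcal A}=0$ if the second is. Our test is $\varphi_{\hat{\mathcal A}}(-\omega)$.

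*Step 4: reduction to a normal mean.* If $\ell^{-1/2}\|\mathbf h(0)\|_\infty\to\infty$, Lemmas 2 and 3 show that $\hat{\mathcal A}$ is empty w.h.p., and the test rejects. Passing to subsequences, we may therefore assume $\|\mathbf h(0)\|_\infty=O(\ell^{1/2})$.

Put $f^y_k(t)=\ell^{-1/2}\{W_{nk}+h_k(y+t)\}$, and let $\mu_n(y,t)$ be the smallest median of $\Gamma_t(f^y)$. The slopes $r_k(f^y)$ are nonrandom, so Lemma 5(b) gives $\Gamma_t(f^y)=\mu_n(y,t)+o_P(1)$. This is uniform over bounded $y$, because Lemma 2 gives the deterministic bound $\|f^y-f^{y'}\|_\infty\le|y-y'|+o(1)$.

By Lemma 3, $\Gamma_t(\hat f)=\mu_n(\omega+Z_n,t)+o_P(1)$. The set $\mathcal S$ is finite, and $\chi$ is independent with a bounded density. Hence w.h.p.

$$\hat{\mathcal A}=\mathcal A_n(\omega+Z_n,\chi),\qquad\text{where }\ \mathcal A_n(y,\chi)=\{t\in\mathcal S:\mu_n(y,t)\le\chi\}.$$

Write $y=\omega+Z_n$, so that $-\omega=Z_n-y$. We make three replacements.

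1. Given $Z_n$, the law of $y$ is within $\delta|Z_n|/2$ of that of $\omega$ in total variation. Making $y$ uniform and independent of $Z_n$ changes the rejection probability by at most $\delta/2$.
2. There are finitely many $\varphi_{\mathcal A}$, each the indicator of a finite union of intervals. Replacing $Z_n$ by $Z$ then costs $o(1)$.
3. Replacing $-y$ by a nearest point $t_y\in\mathcal S$ in the argument of $\varphi_{\mathcal A}$ costs at most $\delta/2$.

The rejection probability is thus within $\delta+o(1)$ of

$$E\varphi_{\mathcal A_n(y,\chi)}(Z+t_y),\tag{11}$$

where $y$, $\chi$ and $Z$ are independent and $|y|\le1/\delta$.

*Step 5: size and power.* Take any nonrandom sequence $y=y_n$ in $[-1/\delta,1/\delta]$, and write $r_k=r_k(f^y)$.

Under $H_0$, Lemma 2 gives $\ell^{-1/2}\|\mathbf h(y+t_y)\|_\infty\le\delta/2+o(1)$. We claim that

$$\ell^{-1/2}|W_{nk}|\le\vartheta(r_k)+o_P(1)\quad\text{uniformly in }k.\tag{12}$$

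If $r_k\le\delta$, then $\vartheta(r_k)=\gamma^{1/2}$, and Lemma 5(a) with $\mathbf e=\mathbf 0$ applies.

For the other coordinates, let $\mathbf e_t$ be the unit vector along $\mathbf v(y+t+\delta)-\mathbf v(y+t)$, whenever this increment is nonzero. The increment has norm at most $\{1+o(1)\}\delta\ell^{1/2}$. So if $r_k>\delta$, some $t\in\mathcal S$ satisfies

$$|(\mathbf B\mathbf e_t)_k|\ge\{1-o(1)\}r_k>\delta/2.$$

For each $t$, the set $\{k:|(\mathbf B\mathbf e_t)_k|>\delta/2\}$ has at most $4\lambda/\delta^2$ elements. Applying Lemma 5(a) to these finitely many sets gives $\ell^{-1/2}|W_{nk}|\le\{\kappa(1-r_k^2)\}^{1/2}+o_P(1)$. This proves (12).

It follows that $\mu_n(y,t_y)\le\delta/2+o(1)$. Since the sequence $y_n$ was arbitrary, $t_y\in\mathcal A_n(y,\chi)$ for all $y$ and $\chi$ once $n$ is large. Hence (11) is at most $\alpha$.

Under $\mathcal G_1(a^2\ell)$, choose $k$ with $|h_k(0)|\ge a\ell^{1/2}$. Then $W_{nk}=O_P(1)$. By Lemma 2, the truncation at $1$ changes $r_k$ by only $o(1)$. For $t\in\mathcal S$ with $|t-t_y|<A$, we thus have

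$$|f_k^y(t)|\ge a-\delta/2-Ar_k-o_P(1).$$

The Cauchy–Schwarz inequality gives $Ar+\{\kappa(1-r^2)\}^{1/2}\le(A^2+\kappa)^{1/2}$. The second term defining $\vartheta(r)$ is positive only for $r<2\delta$. By (10), $Ar_k+\vartheta(r_k)\le a-5\delta$.

Hence $\mu_n(y,t)>3\delta$ for all such $y$ and $t$ once $n$ is large. So $t_y$ is at distance at least $A$ from $\mathcal A_n(y,\chi)$, and (11) is at least $\pi_\alpha(A)$.

The test therefore has size at most $\alpha+\delta+o(1)$ and power at least $\pi_\alpha(A)-\delta-o(1)$, uniformly. Multiplying it by $\alpha/(\alpha+2\delta)$ gives level $\alpha$ for large $n$. Let $\delta\downarrow0$ and then $A\uparrow(a^2-\kappa)^{1/2}$. ∎

### Proofs of Theorems 3 and 4

*Level of the interval test.* Assume only (C1) and $H_0$. On $\{|Z_n|\le z_{\beta/2}\}$, the minimum in (S3) is at most $\|\mathbf T(-Z_n)\|_\infty$. By Lemma 3, this equals $\|\mathbf W_n\|_\infty+o_P(\Lambda^{-1/2})$. By Lemma 4(b), the acceptance probability is at least $(1-\beta)^2-o(1)=1-\alpha-o(1)$. This proves Theorem 4(i) and the first claim of Theorem 3.

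*Power of the interval test.* Choose $k$ with $|h_k(0)|\ge D_n^{1/2}$, and fix $0<A'<A$. On $\{|Z_n|\le A'\}$, Lemmas 2, 3 and 5(c) give

$$\min_{|t|\le z_{\beta/2}}|T_k(t)|-\hat c_\beta\ge\{(2+\epsilon)^{1/2}-2^{1/2}\}\log^{1/2}p+(A-A')\ell^{1/2}-o_P(D_n^{1/2}).$$

The right side is positive w.h.p. Letting $A'\uparrow A$ completes the proof of Theorem 3.

*Theorem 4(ii).* Repeat Step 1 of the proof of Theorem 1, using the second part of Lemma 2. It gives (5) and $\#K\lesssim b^9$. By Lemma 1(a) and a union bound, the left side of (6) is $O_P(\log^{1/2}b+\ell^{1/2})=o_P(b)$, uniformly in $|t|\le R$.

Under (C4), $\boldsymbol\Theta$ has bounded eigenvalues, and its diagonal is bounded away from zero. The selection argument in Lemma 5(c), applied to its correlation matrix, and Lemma 4(a) give $\hat c_\alpha\gtrsim b$ w.h.p. Thus (8) holds for every $R$, which proves the claim. ∎
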